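\documentclass{article}

\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}

\title{Lower bounds for a generalized viscosity approximation method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Firmino and Leu\c stean computed, for a generalized viscosity iteration with an $\alpha$-contraction,
linear rates of asymptotic regularity with constants of order $(1-\alpha)^{-2}$. We prove that in CAT(0)
spaces their parameters give the order $(1-\alpha)^{-3/4}$ for the fixed point residual, and that no
nonincreasing step sizes give a smaller order, even for resolvents in Hilbert spaces. We also determine
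the cost of passing from Halpern to viscosity iterations in bounded $W$-hyperbolic spaces. If the former
have a common rate of metastability that iterates the counterfunction $O(k^2)$ times, and the step sizes
have divergent sum, then $\exp\big((1+o(1))\ln^2k/\ln(1/\alpha)\big)$ iterations suffice for the latter.
For the step sizes $(n+2)^{-\kappa}$, $0<\kappa\le 1$, examples in non-Euclidean normed spaces show that
this number is also necessary.
\end{abstract}

\section{Introduction}

Consider a convex subset $C$ of a $W$-hyperbolic space, nonexpansive mappings $T_n:C\to C$, an
$\alpha$-contraction $f:C\to C$, where $\alpha\in[0,1)$, and step sizes $\alpha_n\in[0,1]$.
Following Firmino and Leu\c stean \cite{FL}, we refer to
\begin{equation}\label{genVAM}
x_0\in C, \qquad x_{n+1}=\alpha_n f(x_n)+(1-\alpha_n)T_nx_n
\end{equation}
as the generalized Viscosity Approximation Method (genVAM).

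For a constant family $(T_n)$ this is the viscosity iteration going back to Moudafi \cite{Mou00}, and for
a constant $f$ it is a Halpern iteration. For resolvents of an accretive operator it is the VAM iteration
studied in \cite{XuEtAl22,FirLeu25}. Under a resolvent-like condition on $(T_n)$, rates of asymptotic
regularity and rates of metastability for \eqref{genVAM} were computed in \cite{FL}. Both are much larger
for a general contraction than for a constant one. We ask how much of this loss is necessary.

In Section \ref{sec-as-reg} we treat linear rates of asymptotic regularity. Let $z$ be a common fixed point
of the $T_n$, and let $K_z$ be an upper bound on $d(x_0,z)$ and $d(f(z),z)/(1-\alpha)$. For suitable
parameters, \cite[Proposition 4.12]{FL} gives linear rates with constants of order $K_z(1-\alpha)^{-2}$.
Its proof uses a lemma of Sabach and Shtern \cite{SabSht17}; related linear rates can be found in
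\cite{FirLeu25,DumLeu26,Chen26}. This approach estimates $d(f(x_n),T_nx_n)$ by a multiple of $K_z$, and
therefore cannot lead below the order $(1-\alpha)^{-1}$. We show that in CAT(0) spaces the parameters of
\cite{FL} give
\[
d(x_n,x_{n+1})\le \frac{8K_z}{(1-\alpha)^{1/2}\,n}, \qquad
d(x_n,T_nx_n)\le \frac{17K_z}{(1-\alpha)^{3/4}\,n}
\]
for all $n\ge 32(1-\alpha)^{-3/2}$ (Theorem \ref{thm-upper}). Our first lower bound,
Theorem \ref{thm-lower}, says that no nonincreasing sequence $(\alpha_n)$ improves the exponent $3/4$ in
a uniform estimate. The exponent $1/2$ is optimal as well, among the nonincreasing sequences for which the
residual is uniformly $O(1/n)$. In our examples $T_n$ is a fixed resolvent of a maximally monotone
operator on a Hilbert space.

For constant $f$, sharp residual bounds are due to Lieder \cite{Lie21} and to Park and Ryu \cite{ParRyu22}
in Hilbert spaces, and to Contreras and Cominetti \cite{ConCom23} and Bravo, Cominetti and Lee
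\cite{BraComLee26} in normed spaces. For contractions we know of no earlier linear rate with a constant
of order $o((1-\alpha)^{-1})$, even in Hilbert spaces.

In Section \ref{sec-meta} we turn to metastability. For nonincreasing step sizes, the rate for Halpern
iterations in \cite[Theorem 5.2]{FL} iterates the counterfunction $O(k^2)$ times at precision $1/(k+1)$.
The rate for genVAM in \cite[Theorem 5.4]{FL} is derived from it by a transformation that Kohlenbach and
Pinto \cite{KohPin22} extracted from a proof of Suzuki \cite{Suz07} using proof mining \cite{Koh08}. This
transformation is valid in all $W$-hyperbolic spaces. It nests the given rate about $\ln k/\ln(1/\alpha)$
times, which results in $\exp\big((2+o(1))\ln^2k/\ln(1/\alpha)\big)$ iterations. We lower the constant $2$
to $1$ (Theorem \ref{thm-transfer}). Our second lower bound, Theorem \ref{thm-transfer-lower}, shows for
$\alpha_n=(n+2)^{-\kappa}$, $0<\kappa\le1$, that the constant $1$ is optimal. In particular, no
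transformation valid in all $W$-hyperbolic spaces can keep the number of iterations polynomial. The
examples for this result are normed spaces that are not CAT(0), so they do not give a lower bound for
metastability in CAT(0) spaces.

We write $\mu=1-\alpha$ throughout. Moreover, $\N^*=\N\setminus\{0\}$ and $[m;n]=\{m,\ldots,n\}$. Given
$g:\N\to\N$, we put $\tilde g(n)=n+g(n)$ and $g^+(n)=\max_{i\le n}g(i)$, and $g^{(n)}$ stands for the
$n$-fold iterate of $g$.

\section{Preliminaries}

\subsection{$W$-hyperbolic and CAT(0) spaces}

A $W$-hyperbolic space \cite{Koh05} is a metric space equipped with convex combinations
$\lambda x+(1-\lambda)y$ subject to four axioms. We need only the following consequences of these axioms
(see \cite[Lemma 2.1]{FL}):
\begin{align}
d(y,\lambda x+(1-\lambda)y)&=\lambda d(x,y), \label{W-a}\\
d(\lambda x+(1-\lambda)y,\lambda'x'+(1-\lambda')y')
&\le \lambda d(x,x')+(1-\lambda)d(y,y')+|\lambda-\lambda'|d(x',y'). \label{W-b}
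\end{align}
Normed spaces and CAT(0) spaces are $W$-hyperbolic. In a CAT(0) space one also has (see \cite{Bac14})
\begin{equation}\label{CN}
d^2(z,\lambda x+(1-\lambda)y)\le \lambda d^2(z,x)+(1-\lambda)d^2(z,y)-\lambda(1-\lambda)d^2(x,y).
\end{equation}

Let $(\lambda_n)\subseteq(0,\infty)$. The resolvent-like condition $Res((\lambda_n),n,m)$, which comes from
\cite{LeuNicSip18}, requires that
\[
d(T_ny,T_my)\le\left|1-\frac{\lambda_m}{\lambda_n}\right|d(y,T_ny)\quad\text{for all }y\in C.
\]
A constant family satisfies it for all $(\lambda_n)$, $n$ and $m$. All our examples use constant families,
so the lower bounds hold for every choice of $(\lambda_n)$.

\subsection{Quantitative notions}

A mapping $\Phi:\N\to\N$ is a rate of asymptotic regularity of $(x_n)$ if $d(x_n,x_{n+1})\le\frac1{k+1}$
whenever $n\ge\Phi(k)$. Rates of $(T_n)$- and $T$-asymptotic regularity are defined in the same way, using
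$d(x_n,T_nx_n)$ and $d(x_n,Tx_n)$.

We say that $(x_n)$ is $\varepsilon$-stable on $I\subseteq\N$ if $d(x_i,x_j)\le\varepsilon$ for all
$i,j\in I$. A mapping $\Omega:\N\times\N^\N\to\N$ is a rate of metastability of $(x_n)$ if for all $k,g$
there is $N\le\Omega(k,g)$ such that $(x_n)$ is $\frac1{k+1}$-stable on $[N;\tilde g(N)]$.

The sequence $(x_n)_{n\ge P}$ has at most $B$ $\varepsilon$-fluctuations if there are no indices
\[
P\le i_1<j_1\le i_2<j_2\le\ldots\le i_{B+1}<j_{B+1}
\]
with $d(x_{i_l},x_{j_l})>\varepsilon$ for every $l$. The next lemma is standard. See \cite{KohSaf14} for a
systematic comparison of the two notions.

\begin{lemma}\label{lem-fluct}
For $B,P\in\N$ and $\varepsilon>0$, the following are equivalent:
\begin{enumerate}
\item[(i)] $(x_n)_{n\ge P}$ has at most $B$ $\varepsilon$-fluctuations;
\item[(ii)] for every $g$ there is $N\le\tilde g^{(B)}(P)$ such that $(x_n)$ is $\varepsilon$-stable on
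$[N;\tilde g(N)]$.
\end{enumerate}
\end{lemma}
\begin{proof}
If (i) holds, then $(x_n)$ is $\varepsilon$-stable on one of the intervals
$[\tilde g^{(l)}(P);\tilde g^{(l+1)}(P)]$, $l\in[0;B]$. If (i) fails, take indices $i_l,j_l$ as above. For
$n\le i_{B+1}$ let $\tilde g(n)=j_l$, where $l$ is least with $i_l\ge n$, and let $g(n)=0$ otherwise. Then
$\tilde g^{(B)}(P)\le i_{B+1}$, and no $N\le i_{B+1}$ has the property in (ii).
\end{proof}

\section{genVAM in CAT(0) and Hilbert spaces}

\subsection{Basic inequalities}\label{sub-basic}

In this subsection, $C$ is a convex subset of a CAT(0) space, $(x_n)$ is given by \eqref{genVAM}, $z$ is a
common fixed point of the $T_n$, and
\begin{equation}\label{def-K}
K_z\ge\max\left\{d(x_0,z),\frac{d(f(z),z)}{\mu}\right\}.
\end{equation}
We abbreviate
\[
s_n=d(x_n,x_{n+1}),\quad r_n=d(x_n,T_nx_n),\quad p_n=d(f(x_n),T_nx_n),\quad V_n=K_z^2-d^2(x_n,z).
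\]
By induction, $x_n$, $f(x_n)$ and $T_nx_n$ lie within distance $K_z$ of $z$ (see \cite[Lemma 3.1]{FL}).
Hence $s_n,p_n\le2K_z$ and $0\le V_n\le K_z^2$. The first lemma repeats computations from
\cite[Section 3]{FL}, except that $p_n$ and $r_n$ are not replaced by $2K_z$.

\begin{lemma}
For all $n\in\N$,
\begin{equation}\label{ineq-r}
r_n\le s_n+\alpha_np_n.
\end{equation}
If $Res((\lambda_n),n,n+1)$ holds, then
\begin{equation}\label{ineq-s}
s_{n+1}\le(1-\mu\alpha_{n+1})s_n+|\alpha_n-\alpha_{n+1}|p_n
+(1-\alpha_{n+1})\left|1-\frac{\lambda_{n+1}}{\lambda_n}\right|r_n.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{W-a}, $d(x_{n+1},T_nx_n)=\alpha_np_n$, which gives \eqref{ineq-r}. By \eqref{W-b},
\[
s_{n+1}\le\alpha\alpha_{n+1}s_n+(1-\alpha_{n+1})\big(s_n+d(T_{n+1}x_n,T_nx_n)\big)+|\alpha_n-\alpha_{n+1}|p_n.
\]
Now use $Res((\lambda_n),n,n+1)$.
\end{proof}

\begin{lemma}
For all $n\in\N$,
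\begin{equation}\label{ineq-p}
\alpha_n(1-\alpha_n)p_n^2\le V_{n+1}-V_n+\mu\alpha_nV_n\le 2K_zs_n+\mu\alpha_nK_z^2.
\end{equation}
\end{lemma}
\begin{proof}
We have $d^2(f(x_n),z)\le(\alpha d(x_n,z)+\mu K_z)^2\le\alpha d^2(x_n,z)+\mu K_z^2$. Hence \eqref{CN} yields
\[
d^2(x_{n+1},z)\le d^2(x_n,z)+\mu\alpha_nV_n-\alpha_n(1-\alpha_n)p_n^2,
\]
which is the first inequality. The second one holds since $d^2(x_n,z)-d^2(x_{n+1},z)\le2K_zs_n$.
\end{proof}

\subsection{A family of examples}\label{sub-examples}

In this subsection, $\alpha\in[3/4,1)$ and $c_0=1/320$. We call $(X,T,f,x_0)$ \emph{admissible} if $X$ is a
real Hilbert space, $T=(I+A)^{-1}$ for a maximally monotone operator $A$ with $0\in A0$, $f:X\to X$ is an
$\alpha$-contraction, $\|x_0\|\le2$ and $\|f(0)\|\le2\mu$. Thus \eqref{def-K} holds with $z=0$ and $K_z=2$.
Other values of $K_z$ are obtained by scaling. For given $\alpha$ and $(\alpha_n)$, let
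\[
\mathcal R_n=\sup\|x_n-Tx_n\|,\qquad \mathcal S_n=\sup\|x_n-x_{n+1}\|,
\]
where $(x_n)$ is given by \eqref{genVAM} with $T_n=T$ and the suprema range over all admissible quadruples.

In our examples, $f$ holds the iteration against the boundary of a half-space until $\alpha_n$ drops below
a threshold $a$. The iteration then travels along a curve on the unit sphere and reaches a cap that it has
not visited before. There $f$ has an extra component, which $T$ removes. Since little time is spent in the
cap, this component can be large without changing the trajectory much.

Let $H$ be the space of complex functions on $[0,1]$ that are square integrable for the probability measure
$3(1-\xi)^2d\xi$, regarded as a real Hilbert space. Define
\[
(By)(\xi)=\mathrm i\xi\,y(\xi),\qquad \phi(v)(\xi)=\exp(\mathrm iv\xi),\qquad u=\phi(0),\qquad
H_+=\{y\in H\mid\langle y,Bu\rangle\ge0\}.
\]
Then $\|B\|\le1$, $\langle By,y\rangle=0$ for all $y$, and $\|\phi(v)\|=1$ for all $v\in\R$.

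\begin{lemma}\label{lem-curve}
Let $v,\delta\ge0$.
\begin{enumerate}
\item[(i)] $\phi(v)\in H_+$.
\item[(ii)] $\|\phi(v+\delta)-\phi(v)\|\le\delta$ and
$\|\phi(v+\delta)-\phi(v)-\delta B\phi(v)\|\le\delta^2/2$.
\item[(iii)] If $\delta\ge4$, then $\langle\phi(v+\delta),\phi(v)\rangle\le1/2$.
\item[(iv)] If $\delta\le1$, then $\|\phi(v+\delta)-\phi(v)\|\ge\delta/4$. In particular, $\|Bu\|\ge1/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\phi'=B\phi$, which gives (ii). Furthermore,
$\langle\phi(v+\delta),\phi(v)\rangle=\psi(\delta)$, where
\[
\psi(\delta)=3\int_0^1(1-\xi)^2\cos(\delta\xi)\,d\xi=\frac{6(\delta-\sin\delta)}{\delta^3}.
\]
This gives (iii). As $\psi(\delta)\le1-\delta^2/20+\delta^4/840$, it also gives (iv). Finally, for $v>0$,
\[
\langle\phi(v),Bu\rangle=-\psi'(v)=\frac{6(2+\cos v)}{v^4}\left(v-\frac{3\sin v}{2+\cos v}\right).
\]
The last bracket vanishes at $0$ and has derivative $(1-\cos v)^2/(2+\cos v)^2\ge0$. Thus (i) holds.
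\end{proof}

The example depends on numbers $a,\tau\in[0,1]$ and a unit vector $w\in H$. Put
\[
\theta=\sqrt\mu\,a,\qquad h(y)=\max\left\{0,\langle y,w\rangle-\tfrac12\right\},
\]
and \emph{assume that $\tau h(u)=0$}. Let $N_{H_+}$ be the normal cone operator of $H_+$. The operator
$-\theta B+N_{H_+}$ is maximally monotone, because $-\theta B$ is monotone, continuous and everywhere
defined. Denote its resolvent by $T^\circ$. As $N_{H_+}(u)=\{-tBu\mid t\ge0\}$, we have
\begin{equation}\label{T-circ}
T^\circ(y-\theta By)=y\ \text{ for }y\in H_+,\qquad T^\circ(u-tBu)=u\ \text{ for }t\ge\theta.
\end{equation}
Let $G(y)=(1-2\mu)y-\sqrt\mu\,By+2\mu u$. On the Hilbert space $X=H\times\R$ define, with $y=T^\circ x$,
\[
T(x,t)=(y,0),\qquad f(x,t)=\big(G(y-\tau h(y)w),\ \alpha\sqrt\tau\,h(y)\big),
\]
and let $x_0=(u-\theta Bu,0)$. Write $Tx_k=(y_k,0)$. Then $y_0=u$ and
\begin{equation}\label{rec-y}
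x_{k+1}=\big(F_ky_k,\ \alpha\alpha_k\sqrt\tau\,h(y_k)\big),\qquad y_{k+1}=T^\circ F_ky_k,
\end{equation}
where $F_ky=(1-\alpha_k)y+\alpha_kG(y-\tau h(y)w)$.

\begin{lemma}\label{lem-example}
The following hold.
\begin{enumerate}
\item[(i)] $(X,T,f,x_0)$ is admissible, and every $F_k$ is nonexpansive.
\item[(ii)] If $\alpha_k\ge a$ for all $k<m$, then $y_k=u$ for all $k\le m$.
\item[(iii)] Assume that $\alpha_k\ge a$ for $k<m$ and $\alpha_k\le a$ for $k\ge m$. Suppose also that
$a\le c_0$ and that $n>m$ satisfies $\mu a(n-m)\le2c_0$. Put
\begin{equation}\label{def-v}
v_k=\sqrt\mu\sum_{i=m}^{k-1}(a-\alpha_i).
\end{equation}
Then, for all $k\in[m;n]$,
\begin{equation}\label{tracking}
\|y_k-\phi(v_k)\|\le\frac1{32}\min\{1,v_n\}+a\tau\sum_{i=m}^{n-1}h(\phi(v_i)).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(i) $T$ is the resolvent of the product of $-\theta B+N_{H_+}$ and the normal cone operator of
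$\{0\}\subseteq\R$, and $T0=0$. The mapping $G$ is an $\alpha$-contraction, because
$(1-2\mu)^2+\mu\le(1-\mu)^2$. Let $y,y'\in H$ and $\delta=h(y)-h(y')$. Then
$\delta\langle y-y',w\rangle\ge\delta^2$, so
\[
\|y-y'-\tau\delta w\|^2+\tau\delta^2\le\|y-y'\|^2-\tau(1-\tau)\delta^2\le\|y-y'\|^2.
\]
Hence $f$ is an $\alpha$-contraction and $F_k$ is nonexpansive. Finally, $f(0)=(2\mu u,0)$ and $\|x_0\|\le2$.

(ii) We have $F_ku=u-\sqrt\mu\,\alpha_kBu$. Apply \eqref{T-circ}.

(iii) For $i\in[m;n-1]$ write $\phi_i=\phi(v_i)$ and
$\delta_i=v_{i+1}-v_i=\theta-\sqrt\mu\,\alpha_i\in[0,\theta]$. The vector
$F_i\phi_i-(\phi_{i+1}-\theta B\phi_{i+1})$ is the sum of
\[
-(\phi_{i+1}-\phi_i-\delta_iB\phi_i)+\theta B(\phi_{i+1}-\phi_i)+2\mu\alpha_i(u-\phi_i)
\]
and a vector of norm at most $a\tau h(\phi_i)$. By \eqref{T-circ} and Lemma \ref{lem-curve}.(i),(ii),
\[
\|T^\circ F_i\phi_i-\phi_{i+1}\|\le2\theta\delta_i+4\mu a\min\{1,v_n\}+a\tau h(\phi_i).
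\]
Since $y_m=\phi_m$ and $T^\circ F_i$ is nonexpansive, summation gives
\[
\|y_k-\phi_k\|\le2\theta v_n+8c_0\min\{1,v_n\}+a\tau\sum_{i=m}^{n-1}h(\phi_i).
\]
We have $\theta\le c_0$ and $\theta v_n\le\mu a^2(n-m)\le c_0$. Thus $2\theta v_n\le2c_0\min\{1,v_n\}$, and
\eqref{tracking} follows from $10c_0=1/32$.
\end{proof}

\subsection{Properties of the parameter sequence}

We keep the assumptions of Subsection \ref{sub-examples} and put
$\Lambda=\limsup\limits_{n\to\infty}\mu n\alpha_n$.

\begin{lemma}\label{lem-Lambda}
For all $n\in\N$,
\begin{equation}\label{simple-lower}
\mathcal R_{n+1}\ge\tfrac14\sqrt\mu\,\alpha_n.
\end{equation}
If $(n\mathcal R_n)$ is bounded, then $1/2\le\Lambda<\infty$.
\end{lemma}
\begin{proof}
Take $a=\tau=0$. By Lemma \ref{lem-example}.(ii), $y_k=u$ for all $k$, so
$x_{n+1}-Tx_{n+1}=(-\sqrt\mu\,\alpha_nBu,0)$. This proves \eqref{simple-lower}, and also that
$\Lambda<\infty$ if $(n\mathcal R_n)$ is bounded.

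For $n\in\N^*$, let $X=\mathbb C$, $Tx=x/(1+\mathrm in^{-1/2})$, $f=\alpha T$ and $x_0=1$. This quadruple is
admissible, so
\[
\mathcal R_n\ge n^{-1/2}\left(1+\frac1n\right)^{-(n+1)/2}\prod_{k<n}(1-\mu\alpha_k)
\ge\frac1{2\sqrt n}\prod_{k<n}(1-\mu\alpha_k).
\]
If $\Lambda<\Lambda'<1/2$, the product is at least a positive multiple of $n^{-\Lambda'}$, so
$(n\mathcal R_n)$ is unbounded.
\end{proof}

The next lemma finds a threshold $a$ after which $(\alpha_n)$ decreases noticeably, but not too much.

\begin{lemma}\label{lem-window}
Assume that $(\alpha_n)$ is nonincreasing and $1/2\le\Lambda<\infty$. For $\ell\in\N^*$ put
\begin{equation}\label{def-window}
a=\frac{c_0}{\mu\ell},\qquad m=\min\{k\mid\alpha_k<a\},\qquad n=m+2\ell,\qquad \Delta=\frac{c_0}{2\mu n}.
\end{equation}
Then there are arbitrarily large $\ell$ such that
\begin{equation}\label{window}
\alpha_{m+\ell}\le a-\Delta\qquad\text{and}\qquad\alpha_n\ge a/4.
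\end{equation}
\end{lemma}
\begin{proof}
The $\alpha_k$ are positive and tend to $0$. There are arbitrarily large $q$ such that
$\mu q\alpha_q\ge\Lambda-c_0/8$ and $\mu k\alpha_k\le\Lambda+c_0/4$ for all $k\ge q$. For such a $q$, let
$\ell_j=2^j\lceil c_0/(\mu\alpha_q)\rceil$ for $j\in\N$, and let $a_j,m_j,n_j,\Delta_j$ be the corresponding
numbers \eqref{def-window}.

We have $a_0\le\alpha_q$, so $m_0>q$. Since $a_0/\alpha_q\to1$ as $q\to\infty$, we may assume that
$\mu m_0a_0\ge\Lambda-c_0/4$. Then
\[
\mu(m_0+\ell_0)(a_0-\alpha_{m_0+\ell_0})\ge\left(\Lambda-\frac{c_0}4\right)+c_0-\left(\Lambda+\frac{c_0}4\right)=\frac{c_0}2,
\]
so the first inequality in \eqref{window} holds for $\ell_0$. If the second inequality fails for
$\ell_{j-1}$, then the first one holds for $\ell_j$. Indeed, $n_{j-1}\le m_j+\ell_j$, whence
$\alpha_{m_j+\ell_j}<a_{j-1}/4=a_j/2\le a_j-\Delta_j$. Therefore, if $j$ is least such that the second
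inequality holds for $\ell_j$, then $\ell_j$ satisfies \eqref{window}.

Suppose that there is no such $j$. Then $\alpha_{n_j}<a_{j+2}$, that is, $m_{j+2}\le m_j+2\ell_j$ for all
$j$. It follows that $m_j\le m_1+\ell_j$. For large $k$, choose $j$ with $a_j\le\alpha_k<2a_j$. Then
$k<m_j$, so $\mu k\alpha_k\le2c_0+2\mu a_jm_1$. Hence $\Lambda\le2c_0$, a contradiction.
\end{proof}

\section{Linear rates of asymptotic regularity}\label{sec-as-reg}

This section contains the upper bounds in CAT(0) spaces (Theorem \ref{thm-upper}) and the matching lower
bounds for nonincreasing step sizes (Theorem \ref{thm-lower}).

\begin{theorem}\label{thm-upper}
In the setting of Subsection \ref{sub-basic}, let $J=2\lceil1/\mu\rceil$. Assume that, for all $n\in\N$,
$Res((\lambda_n),n,n+1)$ holds and
\begin{equation}\label{parameters}
\alpha_n=\frac2{\mu(n+J)},\qquad\left|1-\frac{\lambda_{n+1}}{\lambda_n}\right|\le\frac1{(n+J)^2}.
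\end{equation}
Then, for all $n\ge32\mu^{-3/2}$,
\[
d(x_n,x_{n+1})\le\frac{8K_z}{\mu^{1/2}\,n}\qquad\text{and}\qquad d(x_n,T_nx_n)\le\frac{17K_z}{\mu^{3/4}\,n}.
\]
\end{theorem}
\begin{proof}
Note that $2\le\mu J\le4$. Put $U_n=(n+J)s_n/\alpha_n$, so that $U_0\le4JK_z$. With $t=n+J\ge2$ we have
$1-\alpha_{n+1}\le1-\mu\alpha_{n+1}=\frac{t-1}{t+1}$ and $\alpha_n-\alpha_{n+1}=\frac{\alpha_n}{t+1}$. By
\eqref{ineq-r} and \eqref{ineq-s},
\[
s_{n+1}\le\frac{t-1}{t+1}\left(1+\frac1{t^2}\right)s_n+\frac1{t+1}\left(1+\frac{t-1}{t^2}\right)\alpha_np_n.
\]
Multiplying by $\frac{t+1}{\alpha_{n+1}}=\frac{(t+1)^2}{t\alpha_n}$, we obtain
\begin{equation}\label{rec-U}
U_{n+1}\le U_n+2p_n.
\end{equation}

We first bound $p_n$ on average. The first inequality in \eqref{ineq-p}, divided by the step size, reads
\[
(1-\alpha_i)p_i^2\le\frac\mu2\big((i+J)V_{i+1}-(i+J-1)V_i+V_i\big).
\]
Hence $\sum_{i<n}(1-\alpha_i)p_i^2\le\mu K_z^2(n+J)$. We have $\alpha_i\le1/2$ for $i\ge J$ and $p_i\le2K_z$
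for $i<J$, so the Cauchy--Schwarz inequality gives
\[
\sum_{i<n}p_i\le2JK_z+\sqrt{2\mu}\,K_z(n+J).
\]
By \eqref{rec-U}, $U_n\le8JK_z+3\sqrt\mu\,K_z(n+J)$. Let $n\ge32\mu^{-3/2}$. Then $8J\le\sqrt\mu\,n$, and so
\[
s_n\le4\sqrt\mu\,K_z\alpha_n.
\]
We can now bound $p_n$ pointwise. As $\alpha_n\le1/2$, \eqref{ineq-p} gives
$p_n^2\le2(8\sqrt\mu+\mu)K_z^2\le18\sqrt\mu\,K_z^2$. By \eqref{ineq-r},
$r_n\le(4+\sqrt{18})\mu^{1/4}K_z\alpha_n$. It remains to use $\alpha_n\le2/(\mu n)$.
\end{proof}

Condition \eqref{parameters} covers constant $(\lambda_n)$, as well as the choice
$\lambda_n=\frac{n+J}{n+J-1}$ of \cite[Subsection 4.1]{FL}.

\begin{corollary}
In the hypotheses of Theorem \ref{thm-upper}, let
\[
\Phi(k)=\left\lceil\max\left\{\frac{32}{\mu^{3/2}},\frac{8K_z(k+1)}{\mu^{1/2}}\right\}\right\rceil,\qquad
\Psi(k)=\left\lceil\max\left\{\frac{32}{\mu^{3/2}},\frac{17K_z(k+1)}{\mu^{3/4}}\right\}\right\rceil.
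\]
Then $\Phi$ is a rate of asymptotic regularity and $\Psi$ is a rate of $(T_n)$-asymptotic regularity of
$(x_n)$. If $m\in\N$ and $Res((\lambda_n),n,m)$ holds for all $n$, then $k\mapsto\Psi(2k+1)$ is a rate of
$T_m$-asymptotic regularity.
\end{corollary}
\begin{proof}
Only the last claim needs an argument. By \eqref{parameters},
$\lambda_m/\lambda_n\le\prod_{t\ge2}(1-t^{-2})^{-1}=2$. Hence
$d(x_n,T_mx_n)\le(1+|1-\lambda_m/\lambda_n|)r_n\le2r_n$.
\end{proof}

We come to the first main lower bound. Recall that $\mathcal R_n$ and $\mathcal S_n$ are the worst-case
residual and step length for resolvents in Hilbert spaces, with $K_z=2$.

\begin{theorem}\label{thm-lower}
Let $c=10^{-8}$ and $\alpha\in[3/4,1)$, and let $(\alpha_n)\subseteq[0,1]$ be nonincreasing. Then
\begin{enumerate}
\item[(i)] $\limsup\limits_{n\to\infty}n\mathcal R_n\ge c\,(1-\alpha)^{-3/4}$;
\item[(ii)] if $(n\mathcal R_n)$ is bounded, then
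$\limsup\limits_{n\to\infty}n\mathcal S_n\ge c\,(1-\alpha)^{-1/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that $(n\mathcal R_n)$ is bounded. By Lemmas \ref{lem-Lambda} and \ref{lem-window}, there are
arbitrarily large $\ell$ such that the numbers $a,m,n,\Delta$ from \eqref{def-window} satisfy
\eqref{window} and $a\le c_0$. Fix such an $\ell$. The hypotheses of Lemma \ref{lem-example}.(iii) hold.
Let $v_k$ be given by \eqref{def-v}. The increments $v_{k+1}-v_k$ are nondecreasing and at most $c_0$, and
\begin{equation}\label{speed}
v_{k+1}-v_k\ge\sqrt\mu\,\Delta\qquad\text{for }k\ge m+\ell.
\end{equation}

(i) It suffices to show that $\mathcal R_{n+1}\ge c\mu^{-3/4}/n$. If $\sqrt\mu\,\Delta\ell<4$, then
$\sqrt\mu\,a>c_0\Delta/4$. By \eqref{simple-lower} and \eqref{window},
\[
\mathcal R_{n+1}\ge\frac{\sqrt\mu\,a}{16}\ge\frac{c_0^2}{128\,\mu n}\ge\frac c{\mu^{3/4}n}.
\]
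Assume now that $\sqrt\mu\,\Delta\ell\ge4$, so that $v_n-v_{m+\ell}\ge4$. Consider the example with
\[
w=\phi(v_n),\qquad\tau=\frac{\sqrt\mu\,\Delta}{16a}.
\]
Here $\tau\le1$, as $\Delta\le a$. By Lemma \ref{lem-curve}.(iii), $h(\phi(v_i))=0$ whenever $v_n-v_i\ge4$.
In particular, $h(u)=0$, as required. By \eqref{speed}, at most $4/(\sqrt\mu\,\Delta)$ indices
$i\in[m;n-1]$ satisfy $v_n-v_i<4$, and for them $h(\phi(v_i))\le1/2$. Thus \eqref{tracking} gives
\[
\|y_n-w\|\le\frac1{32}+\frac{2a\tau}{\sqrt\mu\,\Delta}=\frac1{32}+\frac18\le\frac14,
\]
and so $h(y_n)\ge1/4$. The second coordinate of $Tx_{n+1}$ is $0$. Hence, by \eqref{rec-y} and \eqref{window},
\[
\mathcal R_{n+1}\ge\alpha\alpha_n\sqrt\tau\,h(y_n)\ge\frac3{256}\,\mu^{1/4}\sqrt{a\Delta}
\ge\frac3{256}\,\mu^{1/4}\Delta=\frac{3c_0}{512\,\mu^{3/4}n}\ge\frac c{\mu^{3/4}n}.
\]

(ii) Consider the example with $\tau=0$. Let $k\ge m+\ell$ be least with $v_n-v_k\le1$. If $k=m+\ell$, then
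$v_n-v_k\ge v_n/2$, because the increments are nondecreasing. Otherwise $v_n-v_k\ge1-c_0$. In both cases
$v_n-v_k\ge\frac12\min\{1,v_n\}>0$. By Lemma \ref{lem-curve}.(iv), \eqref{tracking} and \eqref{speed},
\[
\|x_n-x_k\|\ge\|y_n-y_k\|\ge\frac{v_n-v_k}4-\frac{\min\{1,v_n\}}{16}\ge\frac{v_n-v_k}8\ge\frac{(n-k)\sqrt\mu\,\Delta}8.
\]
Hence $\mathcal S_i\ge\sqrt\mu\,\Delta/8$ for some $i\in[k;n-1]$. As $i\ge n/2$, we get
$i\mathcal S_i\ge c_0/(32\sqrt\mu)\ge c\mu^{-1/2}$.
\end{proof}

\begin{corollary}
In the hypotheses of Theorem \ref{thm-lower}, let $\Psi$ be a rate of $T$-asymptotic regularity that is
valid for all admissible quadruples. Then
$\limsup\limits_{k\to\infty}\Psi(k)/(k+1)\ge c\,(1-\alpha)^{-3/4}$.
\end{corollary}
\begin{proof}
If $M>0$ and $\Psi(k)\le M(k+1)$ for all large $k$, then $\mathcal R_n\le1/\lfloor n/M\rfloor$ for all large
$n$. Apply Theorem \ref{thm-lower}.(i).
\end{proof}

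Without monotonicity of $(\alpha_n)$, Lemma \ref{lem-Lambda} still gives
$\limsup_n n\mathcal R_n\ge\frac18(1-\alpha)^{-1/2}$. We do not know whether the exponent $3/4$ remains
optimal in that case. The next remark shows that this exponent is tied to the requirement that a bound
hold for all large $n$.

\begin{remark}
In the setting of Subsection \ref{sub-basic}, let $T_n=T$ for all $n$, and let $N\ge32\mu^{-3/2}$. Take
$\alpha_n$ as in \eqref{parameters} for $n\le N$, and $\alpha_{N+i}=\alpha_N(1-i/N)^2$ for $i\in[0;N]$. Then
$d(x_{2N},Tx_{2N})\le15K_z/(\mu^{1/2}N)$.
\end{remark}
\begin{proof}
For $k\in[N;2N-1]$ we have $0\le\alpha_k-\alpha_{k+1}\le\frac2N\sqrt{\alpha_N\alpha_k}$. By \eqref{ineq-p},
$\sum_{k=N}^{2N-1}\alpha_kp_k^2\le6K_z^2$. Hence \eqref{ineq-s}, with constant $(\lambda_n)$, and the
Cauchy--Schwarz inequality give $s_{2N}\le s_N+7K_z/(\mu^{1/2}N)$. As $\alpha_{2N}=0$, we have
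$r_{2N}=s_{2N}$. Now bound $s_N$ by Theorem \ref{thm-upper}.
\end{proof}

\section{Rates of metastability}\label{sec-meta}

In this section we refine the transformation of Kohlenbach and Pinto (Theorem \ref{thm-transfer}) and prove
a matching lower bound (Theorem \ref{thm-transfer-lower}).

From now on, $C$ is a convex subset of a $W$-hyperbolic space, with diameter normalized to be at most $1$.
The $T_n:C\to C$ are nonexpansive, and $\alpha\in(0,1)$. For $x\in C$, the Halpern iteration with anchor $x$ is
\[
w_0(x)=x,\qquad w_{n+1}(x)=\alpha_nx+(1-\alpha_n)T_nw_n(x).
\]
Each $w_n$ is nonexpansive, by \eqref{W-b} and induction. For $D\in\N^*$ and $\Sigma:\N\to\N$ we consider
the hypothesis
\[
\mathrm{(H}w\mathrm)\qquad (k,g)\mapsto\tilde g^{(D(k+1)^2)}(\Sigma(k))\ \text{ is a rate of metastability of }
(w_n(x))\text{ for every }x\in C.
\]
In the CAT(0) setting of \cite[Section 5]{FL}, with $(\alpha_n)$ nonincreasing, the rate given by
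\cite[Theorem 5.2 and Corollary 5.3]{FL} has exactly this form, with $D=9$.

The proof of the next theorem follows the idea of \cite{KohPin22}, but uses a different precision at each
level of the recursion. Below, $o(1)$ refers to $k\to\infty$ with $\alpha$ and $D$ fixed.

\begin{theorem}\label{thm-transfer}
Assume that (H$w$) holds and that $\sigma_1:\N\to\N$ satisfies $\sum_{i=0}^{\sigma_1(n)}\alpha_i\ge n$ for
all $n$. For $k\in\N$ define
\[
L=\left\lceil\frac{\ln(12(k+1)/\mu)}{\ln(1/\alpha)}\right\rceil,\qquad k_j=\lceil L\alpha^{-j}\rceil-1,\qquad
P_k=\max_{j\in[1;L]}\Sigma(k_j),
\]
\[
N_k=\prod_{j=1}^L\big(D(k_j+1)^2+1\big),\qquad
\beta_k(n)=\sigma_1^+\left(n+\left\lceil\frac{\ln(4(k+1))}\mu\right\rceil\right)+1.
\]
Then $\Omega(k,g)=(\tilde g\circ\beta_k)^{(N_k)}(P_k)$ is a rate of metastability of the genVAM iteration
$(x_n)$, and
\[
\ln N_k=(1+o(1))\frac{\ln^2k}{\ln(1/\alpha)}.
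\]
\end{theorem}
\begin{proof}
The last assertion follows from $\ln N_k=L^2\ln(1/\alpha)+O(L\ln L)$. Let $G_n=w_n\circ f$, which is an
$\alpha$-contraction.\\[1mm]
\textbf{Claim:} For every $j\in[0;L]$, the set $\{n\mid n\ge P_k\}$ can be partitioned into at most
$\prod_{i=1}^j(D(k_i+1)^2+1)$ intervals $I$, each with a point $z_I\in C$ such that
$d(z_I,G_n^{(j)}x_0)\le j\alpha^j/L$ for all $n\in I$.\\[1mm]
\textbf{Proof of Claim:} For $j=0$ take one interval and the point $x_0$. Let $I$ be an interval of the
partition for $j-1$. Going through $I$ from left to right, start a new subinterval whenever $G_nz_I$ is at
distance more than $1/(k_j+1)$ from its value at the start of the current subinterval. By (H$w$) and
Lemma \ref{lem-fluct}, this produces at most $D(k_j+1)^2+1$ subintervals. To a subinterval starting at $n'$
assign the point $G_{n'}z_I$. For $n$ in this subinterval,
\[
d(G_{n'}z_I,G_n^{(j)}x_0)\le\frac1{k_j+1}+\alpha\,d(z_I,G_n^{(j-1)}x_0)\le\frac{j\alpha^j}L.
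\]
\mbox{}\hfill$\blacksquare$

Let $I$ be an interval of the partition for $j=L$, and write $y=z_I$. For $n\in I$,
\[
d(y,G_ny)\le d(y,G_n^{(L)}x_0)+d(G_n^{(L)}x_0,G_n^{(L+1)}x_0)+d(G_n^{(L+1)}x_0,G_ny)\le3\alpha^L.
\]
Put $E_n=d(x_n,G_ny)$. As $G_{n+1}y=\alpha_nf(y)+(1-\alpha_n)T_nG_ny$, \eqref{W-b} gives
\[
E_{n+1}\le(1-\mu\alpha_n)E_n+3\alpha^{L+1}\alpha_n\qquad\text{for }n\in I.
\]
Hence, for $n\le m$ in $I$,
\[
d(x_m,y)\le E_m+3\alpha^L\le\exp\left(-\mu\sum_{i=n}^{m-1}\alpha_i\right)+\frac{3\alpha^L}\mu.
\]
If $m\ge\beta_k(n)$, each term on the right is at most $\frac1{4(k+1)}$. Note also that $\beta_k(n)>n$.

Let $n_l=(\tilde g\circ\beta_k)^{(l)}(P_k)$. The partition has at most $N_k$ members, so for some $l<N_k$ the
interval $[n_l;n_{l+1}]$ lies in one of them. Then $N=\beta_k(n_l)\le\Omega(k,g)$, and $(x_n)$ is
$\frac1{k+1}$-stable on $[N;\tilde g(N)]$.
\end{proof}

\subsection{An example with a matching lower bound}

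If $\Sigma=0$ and $g\ge\beta_k$ is nondecreasing, then $\Omega(k,g)\le\tilde g^{(2N_k)}(0)$. Our second main
lower bound shows that the logarithm of this number of iterations is asymptotically optimal.

\begin{theorem}\label{thm-transfer-lower}
Let $\alpha\in(0,1)$, $\kappa\in(0,1]$ and $\alpha_n=(n+2)^{-\kappa}$. For all sufficiently large $k$ there
are $N'_k,Q_k\in\N$, with
\[
\ln N'_k=(1+o(1))\frac{\ln^2k}{\ln(1/\alpha)},
\]
such that the following holds. For every nondecreasing $g$ with $g(n)\ge Q_k(n+1)$ for all $n$, there are a
compact convex set $C$ of diameter at most $1$ in a finite-dimensional normed space, a nonexpansive
$T:C\to C$, an $\alpha$-contraction $f:C\to C$ and $x_0\in C$ such that, for $T_n=T$,
\begin{enumerate}
\item[(i)] (H$w$) holds with $D=1$ and $\Sigma=0$;
\item[(ii)] there is no $N\le\tilde g^{(N'_k)}(0)$ such that $(x_n)$ is $\frac1{k+1}$-stable on
$[N;\tilde g(N)]$.
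\end{enumerate}
\end{theorem}

The example is built on a tree. One coordinate serves as a clock that slowly runs through the leaves. The
mapping $T$ passes a signal one level down towards the current leaf, and the signal can move on only after
an application of $f$. Slow modulations of this kind also appear in examples of nonconvergence, such as
Vigeral's \cite{Vig13}.

\begin{proof}
Let $L$ be the largest positive integer with $\exp(-8)\,\alpha^L/(2L)>1/(k+1)$, and let $\eta=1/L$. Then
$L=(1+o(1))\ln k/\ln(1/\alpha)$, and for large $k$ we have $L\ge2$ and $96\eta^2\le\alpha^2\mu$. Put
\[
B_j=\lceil\alpha^{-2j}\rceil,\qquad Z=B_1\cdots B_L,\qquad N'_k=\lfloor Z/4\rfloor.
\]
As $\ln Z=L^2\ln(1/\alpha)+O(L)$, the number $N'_k$ has the required size.

\medskip\noindent\textbf{The mappings.}
Let $\mathcal I_0=\{[0;Z-1]\}$. For $j\in[1;L]$, obtain $\mathcal I_j$ by cutting each member of
$\mathcal I_{j-1}$ into $B_j$ intervals of equal length. The members of $\mathcal I_L$ are singletons. For
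$I\in\mathcal I_j$, let $I^-$ be the member of $\mathcal I_{j-1}$ containing $I$. Our space consists of the
triples $(c,a,b)$, where $c\in\R$ and $a,b$ are real vectors indexed by
$\mathcal I_1\cup\ldots\cup\mathcal I_L$, with the norm
\[
\|(c,a,b)\|=|c|+\max\{\|a\|_\infty,\|b\|_\infty\}.
\]
Let $C$ be the set of triples with nonnegative coordinates such that
\[
c\le\frac14,\qquad\sum_{I\in\mathcal I_j}a_I\le\eta\alpha^j,\qquad
\sum_{I\in\mathcal I_j}b_I\le\eta\alpha^{j-1}\qquad(j\in[1;L]).
\]
Its diameter is at most $1/4+\eta\le1$. For $I\in\mathcal I_1$ we use the convention $a_{I^-}=\eta$.

Let $\nu:[0,\infty)\to[0,Z-1]$ be a nonincreasing Lipschitz function with $|c\,\nu'(c)|\le1$ almost
everywhere. It will be chosen at the end of the proof. Define
\[
\chi_I(c)=\max\big\{0,1-\operatorname{dist}(\nu(c),[\min I,\max I])\big\},\qquad
h(c,a)_I=\chi_I(c)\,a_{I^-},\qquad\omega(c)=\min\left\{1,\frac c{2\eta}\right\},
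\]
\[
T(c,a,b)=\big(0,\ a,\ (1-\omega(c))b+\omega(c)h(c,a)\big),\qquad
f(c,a,b)=\left(\tfrac14,\ \alpha b,\ 0\right),\qquad x_0=\left(\tfrac14,0,0\right).
\]
Clearly $f$ is an $\alpha$-contraction of $C$. As $\sum_{I\in\mathcal I_j}\chi_I=1$, $T$ maps $C$ into $C$.
For fixed $c$, $T$ is nonexpansive in $(a,b)$. For fixed $(a,b)$, the derivative of
$c\mapsto\omega(c)(\chi_I(c)a_{I^-}-b_I)$ is bounded in absolute value by
$\frac1{2\eta}\eta+\frac c{2\eta}\cdot\frac1c\,\eta=1$. Hence $T$ is nonexpansive.

\medskip\noindent\textbf{Proof of (i).}
Let $x=(c,a,b)\in C$. Then $w_n(x)=(c_n,a,b_n)$, where $c_n=c(n+1)^{-\kappa}$. Put
\begin{equation}\label{def-q}
q_n=\frac{(1-\alpha_n)\omega(c_n)}{\alpha_n}
=\min\left\{(n+2)^\kappa-1,\ \frac c{2\eta}\cdot\frac{(n+2)^\kappa-1}{(n+1)^\kappa}\right\}.
\end{equation}
The last fraction equals $(1+y)^\kappa-y^\kappa$ for $y=1/(n+1)$, and this expression is nonincreasing in
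$y$. Thus $(q_n)$ is nondecreasing, with limit $c/(2\eta)$. We have
\[
b_{n+1}=(1-t_n)b_n+t_n\zeta_n,\qquad\text{where }t_n=\alpha_n(1+q_n)\in[0,1],\quad
\zeta_n=\frac{b+q_nh(c_n,a)}{1+q_n}.
\]
Consequently $|b_{n+1,I}-b_{n,I}|=|b_{n,I}-\zeta_{n,I}|-|b_{n+1,I}-\zeta_{n,I}|$. The sequence
$(1/(1+q_n))$ has total variation at most $1$, and $(\chi_I(c_n))$ has total variation at most $2$.
Therefore
\[
\sum_n|b_{n+1,I}-b_{n,I}|\le|b_I-\zeta_{0,I}|+\sum_n|\zeta_{n+1,I}-\zeta_{n,I}|\le2b_I+4a_{I^-}.
\]
The sum of these bounds over $I\in\mathcal I_j$ is at most $6B_j\eta\alpha^{j-1}\le12\eta\alpha^{-j-1}$.

Let $\varepsilon\in(0,1]$. In every $\varepsilon$-fluctuation of $(w_n(x))$, either $c_n$ or some $b_{n,I}$
changes by more than $\varepsilon/2$. For $I\in\mathcal I_j$ the latter is possible only if
$\eta\alpha^{j-1}>\varepsilon/2$. So the number of $\varepsilon$-fluctuations is at most
\[
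\frac1{2\varepsilon}+\frac{24\eta}{\alpha^2\varepsilon}\sum_{j:\ \alpha^{1-j}<2\eta/\varepsilon}\alpha^{1-j}
\le\frac1{2\varepsilon}+\frac{48\eta^2}{\alpha^2\mu\varepsilon^2}\le\frac1{\varepsilon^2}.
\]
By Lemma \ref{lem-fluct}, (i) holds for every choice of $\nu$.

\medskip\noindent\textbf{Proof of (ii).}
Write $x_n=(c_n,a_n,b_n)$, so that $c_n=\frac14(n+1)^{-\kappa}$. Let $q_n$ be given by \eqref{def-q} with
$c=1/4$, and let $q=\lim q_n=1/(8\eta)$. These numbers do not depend on $\nu$. The pair $(a_{n+1},b_{n+1})$
is the image of $(a_n,b_n)$ under the $(1-\mu\alpha_n)$-contraction
\[
S_n(a,b)=\big(a+\alpha_n(\alpha b-a),\ b+\alpha_n(q_nh(c_n,a)-(1+q_n)b)\big).
\]
Put $\rho=\alpha q/(1+q)=\alpha/(1+8\eta)$. For $i\in[0;Z-1]$ and $I\in\mathcal I_j$, let
$a^i_I=\eta\rho^j$ if $i\in I$ and $a^i_I=0$ otherwise, and let $b^i=a^i/\alpha$. If $\nu(c_n)=i$, then
$h(c_n,a^i)=\frac{1+q}qb^i$, so $S_n$ moves $(a^i,b^i)$ by at most $\alpha_n\eta(1-q_n/q)$.

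Choose an integer $\Gamma\ge3$ such that
\[
(\Gamma/3)^{-\mu}+\frac{1-q_\Gamma/q}\mu\le\frac{\rho^L}4.
\]
The distance between $(a_m,b_m)$ and $(a^i,b^i)$ is always at most $\eta$, and
$\sum_{n=m}^{\Gamma m-1}\alpha_n\ge\ln(\Gamma/3)$ for $m\ge1$. Iterating the contractions $S_n$, we obtain:
\begin{equation}\label{plateau}
\text{if }m\ge\Gamma\text{ and }\nu(c_n)=i\text{ for all }n\in[m;\Gamma m],\text{ then }
\|a_{\Gamma m}-a^i\|_\infty\le\eta\rho^L/4.
\end{equation}

Let $R=\lceil2\Gamma\exp(1/\kappa)\rceil$ and $Q_k=R^4$. Given $g$ as in the statement, define
\[
n_0=0,\qquad n_{l+1}=\left\lfloor\tilde g(n_l)/R^2\right\rfloor,\qquad m_{2l}=n_{l+1},\qquad m_{2l+1}=Rn_{l+1}.
\]
Then $n_{l+1}\ge R^2(n_l+1)$. This gives $m_0\ge\Gamma$ and $m_{i+1}\ge Rm_i$. It also gives
$n_{l+2}\ge\tilde g(n_l)$, whence $n_{2l}\ge\tilde g^{(l)}(0)$.

Let $\nu=i$ on $[c_{\Gamma m_i},c_{m_i}]$ for $i\in[0;Z-1]$. Extend $\nu$ as an affine function of $\ln c$
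between consecutive intervals, and by constants beyond the first and the last one. Since
$c_{\Gamma m_i}/c_{m_{i+1}}\ge(R/(2\Gamma))^\kappa\ge\exp(1)$, we have $|c\,\nu'(c)|\le1$, as required.

Let $N\le\tilde g^{(N'_k)}(0)\le n_{2N'_k}$. There is $l<2N'_k$ with $n_l\le N\le n_{l+1}$. Then
$2l+1\le Z-1$ and
\[
N\le\Gamma m_{2l}\le\Gamma m_{2l+1}\le R^2n_{l+1}\le\tilde g(n_l)\le\tilde g(N).
\]
As $\|a^{2l}-a^{2l+1}\|_\infty\ge\eta\rho^L$, \eqref{plateau} yields
\[
\|x_{\Gamma m_{2l}}-x_{\Gamma m_{2l+1}}\|\ge\frac{\eta\rho^L}2\ge\frac{\exp(-8)\,\alpha^L}{2L}>\frac1{k+1}.
\]
Thus $(x_n)$ is not $\frac1{k+1}$-stable on $[N;\tilde g(N)]$.
\end{proof}

For $\kappa=3/4$ the step sizes are those of the first example in \cite[Subsection 5.1]{FL}. With
$\lambda_n=1$, our examples then satisfy all hypotheses of \cite[Theorem 5.4]{FL} except the CAT(0)
inequality. Their Halpern iterations satisfy the conclusion of \cite[Corollary 5.3]{FL}, which is the only
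place where that inequality enters the proof. Hence a proof of a polynomial bound on the number of
iterations has to use the geometry of the space in some further way.

\end{document}
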